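# Balancing and Hidden Confounding: The Limiting Minimax Risk of Multi-Stage Policy Evaluation with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When can the value of a target policy be estimated from observational trajectories? We answer this question for a fixed horizon, finitely many actions and bounded rewards, without covariate shift. The model is any class, subject to a measurability condition, of pairs formed by a sampling policy and an action-value function. The dynamics are otherwise unrestricted. The class may couple its two components and the different stages, and no convexity, entropy or overlap condition is imposed. We prove that the minimax absolute error converges to exactly half the largest identification gap produced by those *hidden* confounders that the class can imitate on finite sets of rarely visited states. The equivalence also holds at finite sample sizes, up to a polynomial change of scale that does not depend on the class. The limit is attained by a recursive balancing estimator, which is explicit but not computationally efficient. Consequently, a multi-stage model is uniformly estimable whenever each of its stages is so as a static problem, and knowing the state transitions never lowers the limiting risk.

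**Key words:** Causal inference, Off-policy evaluation, Balancing, Minimax risk, Shattering, Unmeasured confounding.

## 1 Introduction

### 1.1 Estimability in multi-stage causal inference

Unconfoundedness and overlap identify the value of a policy, but they do not make it estimable. Robins and Ritov (1997) showed that no estimator is uniformly consistent when the sampling policy and the outcome regression are both arbitrary. Every method therefore restricts at least one of them.

Du, Biau, Petit and Porcher, hereafter Du et al., carry balancing from one stage to several. They read one minimax problem in two ways: as a worst-case bound over a class of outcome functions, and as an estimator within a class of weights. Each reading gives its own sufficient condition. This suggests three questions. Which condition on the two nuisance functions *together* is necessary and sufficient? Does static estimability always pass to the dynamical setting? Can recursive balancing succeed whenever some method does?

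Recent work gives further sufficient conditions. Li and Jiang (2026) analyze recursive re-weighting against a class of value functions, and van der Laan and Kallus (2026) dispense with completeness when the occupancy ratio is realizable. Luedtke et al. (2017) allow either nuisance to be misspecified at each stage. In the static case, Gu et al. (2026) obtain sharp rates for black-box classes, Zeng et al. (2024) treat discrete covariates, and Mou et al. (2022) derive lower bounds from the fat-shattering dimension of the outcome class.

Characterizations are rarer. That of Le Cam and Schwartz (1960) is general, but it is expressed through the laws of samples of all sizes. Donoho and Liu (1991) reduce the risk to a modulus of continuity for linear functionals on convex models. Cai et al. (2025) characterize the *identification* of static effects in terms of two classes. Closest in spirit, Hu and Peale (2023) characterize the sample complexity of realizable multiaccuracy, a static prediction problem, by the mutual fat-shattering dimension of two separate classes. To our knowledge, no combinatorial characterization of policy evaluation was available for general joint models, even with one stage.

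The answer given here is that observed states can behave like unobserved confounders. Suppose that the class can choose its values freely on many states, none of which is visited twice. These values are then indistinguishable from a latent variable redrawn at each visit. This is the mechanism of Robins and Ritov, and the resulting models resemble those of sensitivity analysis with memoryless confounders (Kallus and Zhou, 2020; Bruns-Smith, 2021). Our main contribution is the converse: failure of identification in these models is the *only* obstruction. In the setting of Section 2.1 (fixed horizon, finite actions, bounded rewards, otherwise unrestricted dynamics), we prove the following.

- A modulus $\rho(\delta)$, defined from finite restrictions of the class, bounds the minimax risk on both sides at polynomially related scales. The risk converges to $\rho(0+)$, and recursive balancing attains this limit (Theorem 1).
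- Static estimability of every stage implies dynamical estimability, whatever the reason each stage is estimable (Corollary 1).
- For pointwise constraints and a target policy that depends only on the stage, the limit solves a scalar backward recursion (Corollary 2). This gives the exact constant in the Robins–Ritov problem at every horizon.

The proof borrows several tools from learning theory. These are sample compression (Littlestone and Warmuth, 1986), prediction by lists (Charikar and Pabbaraju, 2023), and counting shattered sets to exclude a label (Hanneke, 2012; Alon et al., 2021). Our balance conditions are sequential relatives of multicalibration (Hébert-Johnson et al., 2018).

### 1.2 Notation and conventions

- We write $\mu(f)$ for the integral of $f$ under $\mu$, and $Mf(x,a)$ for its integral under a kernel $M(x,a,\cdot)$.
- The average over the $n$ observed trajectories is $\mathbb P_n$. Vectors carry the supremum norm.
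- Signs $\sigma,\tau\in\{+,-\}$ are identified with $\pm1$. Superscripts $b\in\{0,1\}$ are indices, not powers.
- No state follows the last stage $T$. Functions of $X_{T+1}$, and $Mf$ at stage $T$, are zero.

## 2 Dynamical causal inference

### 2.1 Setting

Let $\mathcal X$ be the disjoint union of nonempty Polish spaces $\mathcal X_0,\dots,\mathcal X_T$, and let $\mathcal A$ be a set of $k$ actions. The causal dynamics consist of an initial law $\xi_0$, a sampling policy $\pi$, and a kernel giving the law of $(R_t,X_{t+1})$ from $(X_t,A_t)$. Rewards $R_t$ lie in $[-1,1]$. We denote by $M(x,a,\cdot)$ the law of the next state.

For a known target policy $\mathring\pi$, set
$$Q(x,a)=\mathbb E[R_t+V(X_{t+1})\mid X_t=x,A_t=a],\qquad V(x)=\sum_a\mathring\pi(x,a)Q(x,a).$$
The aim is to estimate $\mathcal V=\xi_0(V)$ from $n$ i.i.d. trajectories generated under $\pi$.

A *label* is a pair $u=(p,q)$, where $p$ is a probability vector on $\mathcal A$ and $q\in[0,1]^{\mathcal A}$. Labels form a compact set $\mathcal U\subset[0,1]^{2k}$. We put $v_x(u)=\sum_a\mathring\pi(x,a)q(a)$.

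A *model* is a nonempty class $\mathcal C$ of Borel maps $\theta=(\pi_\theta,Q_\theta):\mathcal X\to\mathcal U$. We write $V_\theta(x)=v_x(\theta(x))$.

**Definition 1** (Minimax risk)**.** Let
$$\mathfrak R_n=\inf_{\hat{\mathcal V}}\ \sup\ \mathbb E|\hat{\mathcal V}-\mathcal V|,$$
where the supremum is over all causal dynamics with $(\pi,Q)\in\mathcal C$. Let $\mathfrak R_n^{\rm or}\le\mathfrak R_n$ be the same quantity when the estimator is also given $\xi_0$ and $M$. The model is *estimable* if $\mathfrak R_n\to0$. □

Estimators may be universally measurable. Our only assumption on the class is the following.

**(H1)** *For every $j$, the set $\{(x_i,\theta(x_i))_{i\le j}:x_i\in\mathcal X,\ \theta\in\mathcal C\}$ is analytic.*

It holds for countable classes, for classes with a jointly Borel parametrization by a Polish space, and for the classes of Corollary 2.

**Remark 2.1** (Scope)**.** The lower bound uses the freedom to choose transitions, and rewards of either sign, at every stage. If one also imposes Bellman completeness, a class of marginal density ratios, or zero intermediate rewards, then the upper bound remains valid but the lower bound is not claimed. □

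### 2.2 Hidden confounding

Consider nonempty finite sets $E_t\subset\mathcal X_t$ with union $E$, a law $\xi$ on $E_0$, and kernels $M$ from $E_t\times\mathcal A$ to $E_{t+1}$. Attach to each $x\in E$ two finitely supported laws $\mu_x^0,\mu_x^1$ on $\mathcal U$. Define
$$V^b(x)=\mu_x^b(v_x),\qquad \bar p^b(x,a)=\mu_x^b(p(a)),$$
$$\bar r^b(x,a)=\mu_x^b\big(p(a)q(a)\big)-\bar p^b(x,a)\,MV^b(x,a).$$

These objects describe two confounded processes, called *worlds*. At each visit to $x$, world $b$ draws an unobserved label $(p,q)\sim\mu_x^b$ and then an action $a\sim p$. It draws a reward in $\{-1,1\}$ with mean $q(a)-MV^b(x,a)$ and, independently, a next state from $M(x,a,\cdot)$.

The target policy has value $\xi(V^b)$ in world $b$. The observable law at $x$ is
$$\mathbb P(A=a,\ R=\pm1\mid x)=\tfrac12\big(\bar p^b(x,a)\pm\bar r^b(x,a)\big).\tag{1}$$
Call $x$ *confounded* if at least one of $\mu_x^0,\mu_x^1$ is not a Dirac mass.

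**Definition 2** (Twins)**.** The two worlds form a *$\delta$-twin* for $\mathcal C$ if the following conditions hold.

(i) *Shattering.* For each $b$ and each choice of labels $u_x\in\operatorname{supp}\mu_x^b$, $x\in E$, some $\theta\in\mathcal C$ satisfies $\max_{x\in E}\|\theta(x)-u_x\|\le\delta$.

(ii) *Rarity.* Each confounded state has mass at most $\delta$ under $\xi$ and under every $M(x,a,\cdot)$.

(iii) *Observational agreement.* On $E\times\mathcal A$, we have $|\bar p^0-\bar p^1|\le\delta$ and $|\bar r^0-\bar r^1|\le\delta$.

The *gap* of the twin is $|\xi(V^0-V^1)|$. The *confounding modulus* $\rho(\delta)$ is half the supremum of the gaps of $\delta$-twins. □

The function $\rho$ is nondecreasing. Its definition involves neither samples nor estimators, and the class enters only through the finite product sets in (i). We will use the identity
$$(\mu^0_x-\mu^1_x)\big(p(a)q(a)\big)=(\bar r^0-\bar r^1)+\bar p^0\,M(V^0-V^1)+(\bar p^0-\bar p^1)\,MV^1,\tag{2}$$
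whose right side is evaluated at $(x,a)$.

**Proposition 1.** *For every $n\ge1$, we have $\mathfrak R_n^{\rm or}\ge\rho(n^{-4})-4k(T+1)/n$.*

### 2.3 Policy evaluation estimator

A *test* at stage $t$ is a function $g(a)=g(X_0,A_0,\dots,X_t;a)$ with values in $[-1,1]$. Let $\Gamma$ be a finite, possibly data-dependent, family of tests, and let $\varepsilon>0$.

**Definition 3** (Balance)**.** An element $\theta\in\mathcal C$ is *balanced* if, for every $t$ and every stage-$t$ test $g\in\Gamma$,
$$\Big|\mathbb P_n\Big[g(A_t)-\sum_a g(a)\pi_\theta(X_t,a)\Big]\Big|\le\varepsilon,\tag{3}$$
$$\Big|\mathbb P_n\Big[g(A_t)\big(R_t+V_\theta(X_{t+1})\big)-\sum_a g(a)(\pi_\theta Q_\theta)(X_t,a)\Big]\Big|\le\varepsilon.\tag{4}$$
Let $\hat I$ be the smallest closed interval containing $\mathbb P_nV_\theta(X_0)$ for all balanced $\theta$, with $\hat I=\{1/2\}$ if there is none. The estimator $\hat{\mathcal V}$ is the midpoint of $\hat I$. □

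The difficulty lies in choosing $\Gamma$. It must be small enough for the true nuisance to be balanced, although $\mathcal C$ may be arbitrarily rich. It must also be large enough for any two balanced elements to give rise to a twin.

## 3 Balancing

Fix an integer $d\ge2$. Partition $\mathcal U$ into at most $K=d^{2k}$ nonempty Borel *cells* of diameter at most $1/d$. The $N=(T+1)n$ observed states, counted with multiplicity, are called *entries*.

### 3.1 Lists and pruning

A *list system* $S$ assigns two sets of cells, $S^0(x)$ and $S^1(x)$, to every $x\in\mathcal X$. In the *full* system, every list contains all cells.

A subclass $F\subset\mathcal C$ *$S^b$-shatters* a sequence $B=(x_1,\dots,x_j)$ if, for all cells $c_i\in S^b(x_i)$, some $\theta\in F$ has $\theta(x_i)\in c_i$ for every $i$. Repetitions in $B$ are allowed. The empty sequence is shattered exactly when $F\ne\emptyset$.

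A *move* is specified by finitely many *pins* $(z_i,c_i^0,c_i^1)$ and a sequence $B$. The $z_i$ and the terms of $B$ are entries, and the $c_i^b$ are cells. With
$$F^b=\{\theta\in\mathcal C:\theta(z_i)\in c_i^b\text{ for all }i\},$$
the move replaces each list $S^b(x)$ by
$$\big\{c\in S^b(x):\ \{\theta\in F^b:\theta(x)\in c\}\ \ S^b\text{-shatters }B\big\}.$$
Its *size* is the number of pins plus the length of $B$. A move changes the lists on the whole state space, but it is described by few entries.

**Lemma 1.** *Let $\theta^0,\theta^1\in\mathcal C$, $\zeta\in(0,1)$ and $L,N\ge2$. Let $S$ be a list system, and let $G_1,\dots,G_L$ be nonempty sets of entries at which both lists are nonempty. At least one of the following holds.*

*(a) Some sequence in $G_1\times\dots\times G_L$ is both $S^0$-shattered and $S^1$-shattered by $\mathcal C$.*

*(b) Some move of size at most $3L^2\zeta^{-1}\log N$ removes at least one cell at every entry of one of the sets $G_j$. Moreover, there are at most $\zeta N$ entries $x$ at which this move removes the cell of $\theta^b(x)$ from $S^b(x)$ for some $b$.*

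Thus either the lists are realized independently on many states, or they can be shortened at a small cost. No complexity bound on $\mathcal C$ is needed.

### 3.2 Static balancing

Fix a list system and *thresholds* $h_t^\pm$ in the grid $\mathbb G=[-2,2]\cap d^{-1}\mathbb Z$, with $h_{T+1}^\pm=0$. The interval $[-h_t^-,h_t^+]$ represents the differences in value that remain undetectable from stage $t$ on.

Take $x\in\mathcal X_t$ with both lists nonempty. Let $U^b(x)$ be the closure of the union of the cells in $S^b(x)$. For labels $u^b=(p^b,q^b)$, put $D_x=v_x(u^0)-v_x(u^1)$ and consider the $4k$ functions
$$f_{a,\tau}=\tau\big(p^0(a)-p^1(a)\big),$$
$$\tilde f_{a,\tau}=\tau\big(p^0(a)q^0(a)-p^1(a)q^1(a)\big)-h_{t+1}^\tau\,p^0(a).$$
For a law $\nu$ on $U^0(x)\times U^1(x)$, define the imbalance
$$\operatorname{imb}(\nu)=\max_{a,\tau}\max\{\nu(f_{a,\tau}),\nu(\tilde f_{a,\tau})\}.$$
It is nonnegative, since $f_{a,-}=-f_{a,+}$. Finally, set
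$$\varphi^\sigma(x)=\max_\nu\big\{\sigma\,\nu(D_x)-4d\operatorname{imb}(\nu)\big\}\le1.\tag{5}$$
The dual variables of this program are the balancing weights.

**Lemma 2.** *The maximum in (5) is attained by a finitely supported law. There are coefficients $\alpha^\sigma(x,a)\in\mathbb R$ and $w^{\sigma,\tau}(x,a)\ge0$, with $\sum_a(|\alpha^\sigma|+w^{\sigma,+}+w^{\sigma,-})\le1$, such that on $U^0(x)\times U^1(x)$,*
$$\sigma D_x\le\varphi^\sigma(x)+4d\sum_a\Big(\alpha^\sigma(x,a)f_{a,+}+\sum_\tau w^{\sigma,\tau}(x,a)\tilde f_{a,\tau}\Big).\tag{6}$$

At states with an empty list, we set all coefficients to zero.

### 3.3 Dynamical balancing

For $0\le s\le t\le T$ and signs $\sigma_s,\dots,\sigma_t$, define the recursive weight
$$W=\prod_{j=s}^{t-1}w^{\sigma_j,\sigma_{j+1}}(X_j,A_j)\in[0,1].\tag{7}$$
We call it a stage-$t$ weight with final sign $\sigma_t$. The case $s=t$ gives $W=1$. Each such weight gives three stage-$t$ tests,
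$$W\alpha^{\sigma_t}(X_t,\cdot),\qquad Ww^{\sigma_t,+}(X_t,\cdot),\qquad Ww^{\sigma_t,-}(X_t,\cdot).\tag{8}$$

For $n\ge2$, choose
$$\beta=\frac1{4k+5T+13},\qquad d=\lceil n^\beta\rceil,\qquad\varepsilon=(80d)^{-(T+2)},\qquad L=2(T+1)d,$$
$$J=\Big\lceil\frac{2K(T+1)}\varepsilon\Big\rceil,\qquad\zeta=\frac{\varepsilon}{(T+1)J},\qquad\ell=\Big\lceil\frac{3L^2\log N}\zeta\Big\rceil.$$
The family $\Gamma$ consists of the tests (8), for all thresholds and all list systems obtained from the full system by at most $J$ moves of size at most $\ell$. This completes the definition of $\hat I$ and $\hat{\mathcal V}$.

The first property of the interval is deterministic.

**Proposition 2.** *For every data set, the length of $\hat I$ is at most $2\rho(14/d)+4/d$.*

**Proposition 3.** *Assume **(H1)**. There is $n_0=n_0(k,T)$ such that, for $n\ge n_0$ and all causal dynamics in the model, $\mathcal V$ lies within $1/d$ of $\hat I$ with probability at least $1-e^{-\sqrt n}$.*

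We can now state the main result.

**Theorem 1.** *In the setting of Section 2.1, assume **(H1)**. For all $n\ge n_0(k,T)$,*
$$\rho(n^{-4})-\frac{4k(T+1)}n\ \le\ \mathfrak R_n^{\rm or}\ \le\ \mathfrak R_n\ \le\ \sup\mathbb E|\hat{\mathcal V}-\mathcal V|\ \le\ \rho(14n^{-\beta})+4n^{-\beta}.$$
*In particular,*
$$\lim_{n\to\infty}\mathfrak R_n=\lim_{n\to\infty}\mathfrak R_n^{\rm or}=\rho(0+).$$
*The model is estimable if and only if $\rho(0+)=0$. Moreover, $\mathfrak R_n=O(n^{-c})$ for some $c>0$ if and only if $\rho(\delta)=O(\delta^{c'})$ for some $c'>0$. In that case $\hat{\mathcal V}$ also converges at a polynomial rate.*

The constants do not depend on the class, the state spaces or the target policy. The limit is exact, but we do not claim that the exponents $4$ and $\beta$ are optimal.

Let $\mathcal C_t$ be the class of restrictions of elements of $\mathcal C$ to $\mathcal X_t$. We view it as a static model, that is, one with $T=0$.

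**Corollary 1.** *Assume **(H1)**. If every $\mathcal C_t$ is estimable, then so is $\mathcal C$. The same implication holds for estimability at a polynomial rate.*

*Both converses hold if $\mathcal C=\prod_t\mathcal C_t$ and each $\mathcal C_t$ contains, for one fixed sampling policy, all constant action-value functions with values in $[0,1]$.*

The corollary does not require the static estimators to learn either nuisance function. They may return a single number, and so provide no regression target for the preceding stage.

**Corollary 2.** *Suppose that every $\mathcal X_t$ is infinite and that $\mathring\pi(x,\cdot)$ depends only on the stage, so that $v_x=v_t$ on $\mathcal X_t$. Let $\mathcal C$ consist of all Borel maps with $\theta(\mathcal X_t)\subset U_t$, where each $U_t\subset\mathcal U$ is compact and nonempty. Put $H_{T+1}=0$. Let $H_t$ be the maximum of $(\mu^0-\mu^1)(v_t)$ over laws $\mu^0,\mu^1$ on $U_t$ such that, for all $a$,*
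$$\mu^0(p(a))=\mu^1(p(a)),\qquad\big|(\mu^0-\mu^1)(p(a)q(a))\big|\le H_{t+1}\,\mu^0(p(a)).$$
*Then $\mathfrak R_n\to H_0/2$.*

The first two examples fall under Corollary 2, with $k\ge2$ and a target policy that always takes an action $a^*$.

**Example 1** (The Robins–Ritov constant)**.** Suppose that the only restriction is $0<\underline p_t\le\pi(x,a^*)\le\overline p_t\le1$ on $\mathcal X_t$. Then
$$\lim_n\mathfrak R_n=\frac12\cdot\frac{\prod_t\overline p_t-\prod_t\underline p_t}{\prod_t\overline p_t+\prod_t\underline p_t}.$$

**Example 2** (Coupled nuisances)**.** Let $T=0$. Suppose that $\pi(\cdot,a^*)$ is an arbitrary function with values in $[1/4,3/4]$, and that $Q(x,a^*)=\psi(\pi(x,a^*))$ for a known continuous $\psi$. The model is estimable if and only if
$$(1-c_2p)\,\psi(p)=c_0+c_1p\quad\text{on }[1/4,3/4]$$
for some constants $c_0,c_1,c_2$. Thus $\psi(p)=p$ is estimable, as is any known shift on the logit scale, while $\psi(p)=p^2$ is not. In all these cases, each nuisance taken alone ranges over all Borel functions into an interval.

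**Example 3** (A familiar dimension)**.** Let $T=0$ and $\pi_\theta\ge c>0$ throughout the class. Let $m(\gamma)$ be the largest size of a set that, for some $a$, is fat-shattered with gap $\gamma$ by both $\{\pi_\theta(\cdot,a)\}$ and $\{Q_\theta(\cdot,a)\}$. This is the mutual dimension of Hu and Peale (2023). For $\delta\le c/2$,
$$\rho(\delta)\le k\,m(\gamma)\,\delta+(2\gamma+6\delta)/c.$$
Under (H1) and overlap, Corollary 1 therefore gives estimability at any fixed horizon when these dimensions are finite at all stages and scales. Example 2 shows that this condition is not necessary.

## 4 Proofs

### 4.1 Proof of Proposition 1

Fix a $\delta$-twin with $\delta=n^{-4}$. Extend $M$ outside $E$ by moving to a fixed state of the next stage.

For each $b$, define a prior as follows. Draw $u_x=(p_x,q_x)\sim\mu_x^b$ independently over $x\in E$, and select $\theta\in\mathcal C$ as in Definition 2(i). Use the initial law $\xi$, the transitions $M$ and the sampling policy $\pi_\theta$. Draw rewards in $\{-1,1\}$, conditionally independent of the next state, with mean $Q_\theta-MV_\theta\in[-1,1]$.

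By backward induction, the action-value function is exactly $Q_\theta$, so these dynamics belong to the model. The prior mean of their value is within $\delta$ of $\xi(V^b)$. Both priors use the same $(\xi,M)$, so revealing this pair does not help to distinguish them.

Consider three laws for the data:

- $P_1^b$ is the marginal law under the prior.
- $P_2^b$ is obtained from it by replacing the action probabilities by $p_x$, and the reward means by $q_x(a)-MV^b(x,a)$.
- $P_3^b$ is the law of $n$ independent trajectories of world $b$.

*From $P_1^b$ to $P_2^b$.* The action laws differ by at most $k\delta/2$ in total variation. The reward means differ by at most
$$2\delta+\Big|\sum_yM(x,a,y)\big(v_y(u_y)-V^b(y)\big)\Big|.$$
The sum is centered, and rarity bounds its variance by $\delta/4$. Under $P_2^b$, the pair $(X_t,A_t)$ is independent of the labels at stage $t+1$. A step-by-step coupling gives
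$$\mathrm{TV}(P_1^b,P_2^b)\le n(T+1)\big(k\delta/2+\delta+\sqrt\delta/4\big)\le2kn(T+1)\sqrt\delta.$$

*From $P_2^b$ to $P_3^b$.* These laws differ only in whether labels are redrawn at each visit. They can be coupled until a confounded state is visited twice. By rarity, their distance is at most $(T+1)n^2\delta/2$.

*From $P_3^0$ to $P_3^1$.* By (1) and Definition 2(iii), the distance is at most $n(T+1)k\delta/2$.

Altogether, $\mathrm{TV}(P_1^0,P_1^1)\le6k(T+1)/n$. We may clip any estimator to $[0,1]$. If its maximal risk is $r$, comparing its means under the two priors gives
$$|\xi(V^0-V^1)|\le2\delta+2r+6k(T+1)/n.$$
Taking the supremum over twins proves the claim. ∎

### 4.2 Proof of Lemma 1

Assume that (a) fails. To *pin* an entry $x$ means to add the pin formed by $x$ and the cells of $\theta^0(x)$ and $\theta^1(x)$. The classes $F^b$ then always contain $\theta^b$.

Given the current pins, let $\mathcal B_j$ be the set of sequences in $G_1\times\dots\times G_j$ that $F^b$ $S^b$-shatters for both $b$. The set $\mathcal B_0$ always contains the empty sequence, and $\mathcal B_L$ is empty. Pinning can only shrink these sets. Let $j^*<L$ be the largest index with $\mathcal B_{j^*}\neq\emptyset$.

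Say that an entry *destroys* $B\in\mathcal B_{j^*}$ if pinning it would remove $B$ from this set. Start with no pins. While some entry destroys more than a fraction $\zeta$ of $\mathcal B_{j^*}$, pin that entry and update $j^*$.

Since $|\mathcal B_j|\le N^L$, at most $\lceil L\zeta^{-1}\log N\rceil$ pins are added at each value $j^*\ge1$. None is added at $j^*=0$. The procedure therefore stops. At that point, by averaging, some $B\in\mathcal B_{j^*}$ is destroyed by at most $\zeta N$ entries.

Use the move given by these pins and $B$. Its size is at most
$$L(2+L\zeta^{-1}\log N)\le3L^2\zeta^{-1}\log N.$$
If an entry $x$ does not destroy $B$, then for neither $b$ is the cell of $\theta^b(x)$ removed from $S^b(x)$.

Finally, let $x\in G_{j^*+1}$. Then $(B,x)\notin\mathcal B_{j^*+1}$. Hence, for some $b$ and some $c\in S^b(x)$, the class $\{\theta\in F^b:\theta(x)\in c\}$ does not $S^b$-shatter $B$. The move removes this cell. ∎

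### 4.3 Proof of Lemma 2

Consider the convex hull of the image of $U^0(x)\times U^1(x)$ under $D_x$ and the $4k$ functions $f_{a,\tau},\tilde f_{a,\tau}$. It is a compact convex subset of $\mathbb R^{4k+1}$, and each of its points is the vector of means under a finitely supported law. This proves the first claim.

Write the imbalance as a maximum over convex combinations of the $4k$ functions. The objective in (5) becomes a minimum over a simplex of a function that is affine in each argument. The minimax theorem gives one convex combination $\bar f$ such that $\sigma D_x-4d\,\bar f\le\varphi^\sigma(x)$ on $U^0(x)\times U^1(x)$. Merging the coefficients of $f_{a,+}$ and $f_{a,-}$ gives (6).

We choose the lexicographically smallest minimizer. For given lists and thresholds, it is a Borel function of $\mathring\pi(x,\cdot)$. ∎

### 4.4 Proof of Proposition 2

Fix balanced elements $\theta^0,\theta^1$, and put $\Delta=V_{\theta^0}-V_{\theta^1}$. It suffices to construct a $(14/d)$-twin with gap at least $\mathbb P_n\Delta(X_0)-4/d$.

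Call an entry $x$ *lost* if, for some $b$, the cell of $\theta^b(x)$ is missing from $S^b(x)$. In Steps 1 to 3, $S$ is a system obtained by at most $J$ moves of size at most $\ell$, and it has at most $\varepsilon n$ lost entries.

**Step 1: choice of thresholds.** Proceed backward in $t$. On $\mathcal X_t$, the function $\varphi^\sigma$ depends on the thresholds only through $h_{t+1}^\pm$. Let $h_t^\sigma$ be the smallest $h\in\mathbb G$ such that at most $\varepsilon n$ stage-$t$ entries have nonempty lists and satisfy $\varphi^\sigma>h-1/d$. The value $h=2$ qualifies, since $\varphi^\sigma\le1$.

All tests built from $S$ and these thresholds belong to $\Gamma$.

**Step 2: propagation of balance.** Put $e_t=(80d)^{T+1-t}\varepsilon$. We claim that, for every $t\le T$ and every stage-$t$ weight $W$ with final sign $\sigma$,
$$\mathbb P_n\big[W\big(\sigma\Delta(X_t)-h_t^\sigma+1/d\big)\big]\le e_t.\tag{9}$$

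We argue by backward induction. Evaluate all $f_{a,\tau}$ and $\tilde f_{a,\tau}$ at $(\theta^0(X_t),\theta^1(X_t))$. Outside at most $2\varepsilon n$ stage-$t$ entries, the entry is not lost and $\varphi^\sigma\le h_t^\sigma-1/d$. There, (6) gives
$$\sigma\Delta(X_t)-h_t^\sigma+1/d\le4d\sum_a\Big(\alpha^\sigma f_{a,+}+\sum_\tau w^{\sigma,\tau}\tilde f_{a,\tau}\Big).\tag{10}$$
At the remaining entries, the left side is at most $4$ and the right side is at least $-12d$. So (10) fails there by at most $16d$.

Multiply (10) by $W$ and average. Applying (3) to both $\theta^0$ and $\theta^1$ gives
$$\mathbb P_n\Big[W\sum_a\alpha^\sigma f_{a,+}\Big]\le2\varepsilon.$$

Next fix $\tau$, and let $W'=Ww^{\sigma,\tau}(X_t,A_t)$. Apply (4) to both elements with the test $Ww^{\sigma,\tau}(X_t,\cdot)$, and subtract. The rewards cancel. Apply also (3) to $\theta^0$, and use $|h_{t+1}^\tau|\le2$. This yields
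$$\mathbb P_n\Big[W\sum_aw^{\sigma,\tau}\tilde f_{a,\tau}\Big]\le\mathbb P_n\big[W'\big(\tau\Delta(X_{t+1})-h_{t+1}^\tau\big)\big]+4\varepsilon\le e_{t+1}+4\varepsilon.$$
For $t<T$, the last inequality follows from the induction hypothesis, because $W'\ge0$ is a stage-$(t+1)$ weight with final sign $\tau$. For $t=T$, the middle average is zero.

The left side of (9) is thus at most
$$32d\varepsilon+4d(10\varepsilon+2e_{t+1})\le80d\,e_{t+1}=e_t,$$
which proves the claim.

**Step 3: many nearly extremal states.** Take $W=1$ in (9). Since $e_t\le1/d$,
$$-h_t^-\le\mathbb P_n\Delta(X_t)\le h_t^+.\tag{11}$$
In particular $h_t^\sigma\ge-1$, so $h_t^\sigma-1/d\in\mathbb G$.

Let $G_t^\sigma$ be the set of stage-$t$ entries with nonempty lists and $\varphi^\sigma>h_t^\sigma-2/d$. By minimality of $h_t^\sigma$, it has more than $\varepsilon n$ elements. At any such entry we have $\varphi^\sigma>-2$, so an optimal law $\nu$ in (5) satisfies
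$$\sigma\,\nu(D_x)\ge h_t^\sigma-2/d,\qquad\operatorname{imb}(\nu)\le1/d.\tag{12}$$

**Step 4: pruning ends in shattering.** Start from the full system, which has no lost entries. Apply Lemma 1 to the $L$ sets obtained by repeating each $G_t^\sigma$ exactly $d$ times. If (a) fails, make the move in (b), recompute the thresholds and the sets $G_t^\sigma$, and repeat.

The total length of the lists over all entries starts at no more than $2K(T+1)n$, and each move reduces it by more than $\varepsilon n$. Fewer than $J$ moves can therefore be made. The number of lost entries never exceeds $J\zeta N=\varepsilon n$, so Steps 1 to 3 apply throughout.

The procedure must end in case (a). We obtain a sequence, shattered for both lists, with $d$ positions in each $G_t^\sigma$.

**Step 5: construction of the twin.** Let $E$ be the set of states in this sequence. A state with two or more cells in one of its lists occupies only one position. Otherwise, shattering would prescribe two disjoint cells at that state. For such a state, let $\mu_x^0,\mu_x^1$ be the marginals of a finitely supported law satisfying (12) for its position.

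At every other state, both lists are singletons. There, let $\mu_x^b$ be the Dirac mass at a fixed point of $U^b(x)$. Compared with a law satisfying (12), this moves each label by at most $1/d$. It changes the means of $D_x$, $f_{a,\tau}$ and $\tilde f_{a,\tau}$ by at most $2/d$, $2/d$ and $6/d$, respectively.

Consequently, a state $x$ at a position of type $(t,\sigma)$ satisfies, for all $a$ and $\tau$,
$$\sigma(V^0-V^1)(x)\ge h_t^\sigma-\frac4d,\qquad|\bar p^0-\bar p^1|(x,a)\le\frac3d,\tag{13}$$
$$\tau(\mu_x^0-\mu_x^1)\big(p(a)q(a)\big)\le h_{t+1}^\tau\,\bar p^0(x,a)+\frac7d.\tag{14}$$

Let $\lambda_t^\sigma$ be the empirical law of the $d$ positions of type $(t,\sigma)$. By (13), every $y\in[-h_t^-,h_t^+]$ is within $4/d$ of the mean of $V^0-V^1$ under some mixture of $\lambda_t^+$ and $\lambda_t^-$.

Fix $x\in E_t$ and $a\in\mathcal A$. The interval $[-h_{t+1}^-,h_{t+1}^+]$ is nonempty by (11), and it equals $\{0\}$ when $t=T$. By (14), it contains a point $y$ with
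$$\big|(\mu_x^0-\mu_x^1)(p(a)q(a))-y\,\bar p^0(x,a)\big|\le7/d.$$
For $t<T$, choose $M(x,a,\cdot)$ to be a mixture of $\lambda_{t+1}^+$ and $\lambda_{t+1}^-$ such that $|M(V^0-V^1)(x,a)-y|\le4/d$. Then (2) gives, at every stage,
$$|\bar r^0-\bar r^1|(x,a)\le(7+4+3)/d.$$
Together with (13), this proves observational agreement.

Set $\xi=\lambda_0^+$. A confounded state occupies a single position, so it has mass at most $1/d$ under $\xi$ and under every transition. This is rarity. Each label in the support of $\mu_x^b$ lies in the closure of a cell of $S^b(x)$, so the shattering condition holds with precision $1/d$.

We have built a $(14/d)$-twin. By (13) and (11), its gap is at least $h_0^+-4/d\ge\mathbb P_n\Delta(X_0)-4/d$. ∎

### 4.5 Proofs of Proposition 3 and Theorem 1

*Measurability.* Membership of a cell in a list is a finite Boolean combination of statements of the form "some $\theta\in\mathcal C$ has $\theta(x_i)\in c_i$ for all $i$". By (H1), the tests are universally measurable. The existence of a balanced $\theta$ with $\mathbb P_nV_\theta(X_0)$ in a given interval is an analytic condition on the data and the finitely many test values. Hence the endpoints of $\hat I$ are universally measurable.

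*Coverage.* Let $\theta$ be the true nuisance, and let $C$ denote constants depending only on $k$ and $T$. A move is encoded by a word of length $\ell$ whose letters are pins, terms of $B$, or blanks. Entries are named by their indices in the sample, so there are at most $3NK^2$ letters.

There are $(4d+1)^{2T+2}$ choices of thresholds, and at most $C$ tests for each system and each choice of thresholds. The conditions (3) and (4) therefore have at most $\exp(CJ\ell\log n)$ descriptions. Our choice of parameters gives
$$J\ell\le Cd^{4k+3T+8}\log n,\qquad\frac{J\ell\log n}{n\varepsilon^2}\le\frac{Cd^{4k+5T+12}\log^2n}n\le Cn^{-\beta}\log^2n.\tag{15}$$

Fix a description, and condition on the at most $J\ell$ trajectories that it names. The test is now a fixed function. On the other trajectories, the summands in (3) or (4) are independent and bounded by $3$. They are centered by the definitions of $\pi$ and $Q$.

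The named trajectories contribute at most $3J\ell/n$, which is at most $\varepsilon/2$ for large $n$. By Hoeffding's inequality, the condition fails with probability at most $2\exp(-n\varepsilon^2/72)$. By (15) and a union bound, $\theta$ is balanced except with probability $\exp(-n\varepsilon^2/100)$, once $n$ is large.

Hoeffding's inequality also gives $|\mathbb P_nV_\theta(X_0)-\mathcal V|\le1/d$, except with probability $2\exp(-2n/d^2)$. Since $n/d^2\ge n\varepsilon^2\ge n^{3/5}/C$, the two failure probabilities sum to at most $e^{-\sqrt n}$ for $n\ge n_0(k,T)$. This proves Proposition 3.

*Conclusion.* Propositions 2 and 3 bound the risk of $\hat{\mathcal V}$ by
$$\rho(14/d)+3/d+e^{-\sqrt n}\le\rho(14n^{-\beta})+4n^{-\beta}.$$
Proposition 1 supplies the lower bound. The remaining assertions of Theorem 1 follow because $\rho$ is nondecreasing. ∎

### 4.6 Proofs of the corollaries

*Corollary 1.* Let $\rho_t$ be the modulus of the static model $\mathcal C_t$, which inherits (H1). Fix a $\delta$-twin for $\mathcal C$. Let $g_t$ be the largest value of $|\lambda(V^0-V^1)|$ over the laws $\lambda$ entering stage $t$. These laws are $\xi$ when $t=0$, and the $M(x,a,\cdot)$ with $x\in E_{t-1}$ otherwise. Set $g_{T+1}=0$.

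By (2), each such $\lambda$ forms, together with $(\mu_x^0,\mu_x^1)_{x\in E_t}$, a static $(2\delta+g_{t+1})$-twin for $\mathcal C_t$. Therefore
$$g_t\le2\rho_t(2\delta+g_{t+1}).$$
If every $\rho_t$ vanishes at $0+$, backward induction shows that $\rho$ does too. The same argument applies to polynomial decay. Theorem 1 gives the first two claims.

For the converse, place a static $\delta$-twin for $\mathcal C_t$ at stage $t$, and let $\lambda$ be its initial law. Use one state at every other stage, and enter stage $t$ according to $\lambda$. At the other stages, use Dirac labels with the fixed sampling policy. In world $b$, take the action-value function to be the constant $\lambda(V^b)$ before stage $t$, and $0$ after it.

At these other stages, $\bar p^0=\bar p^1$ and $\bar r^0=\bar r^1=0$. We obtain a $\delta$-twin for $\mathcal C$ with the same gap, so $\rho\ge\rho_t$. ∎

*Corollary 2.* For the lower bound, choose an optimal pair $(\mu^0,\mu^1)$ at each stage. By Carathéodory's theorem, it may be taken finitely supported. Attach it to $\lceil1/\delta\rceil$ states of that stage, and attach the swapped pair to as many other states.

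Mixtures of the uniform laws on these two groups give $V^0-V^1$ any mean in $[-H_t,H_t]$. By (2) and the constraints defining $H_t$, we can choose the kernels so that $\bar r^0=\bar r^1$. Starting from the first group gives a $\delta$-twin with gap $H_0$.

For the upper bound, take any sequence of twins with $\delta\to0$. We show by backward induction that
$$\limsup\ \max_{E_t}|V^0-V^1|\le H_t.$$
Consider the pair of laws at a maximizing state, and pass to a weakly convergent subsequence that realizes the limit superior. Both limits are supported in $U_t$. By Definition 2(iii), identity (2) and the induction hypothesis, they satisfy the constraints defining $H_t$. These constraints are symmetric in the two laws, so the claim follows. Hence $\rho(0+)=H_0/2$, and Theorem 1 applies. ∎

### 4.7 Verification of the examples

In Examples 1 and 2, write $p,q$ for the coordinates at $a^*$. The constraints at the other actions can always be met by sharing $1-p$ equally among them and setting their $q$-coordinates to zero.

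*Example 1.* For a feasible pair in Corollary 2, put
$$g=(\mu^0-\mu^1)(q),\qquad P=\mu^0(p)=\mu^1(p),\qquad D=(\mu^0-\mu^1)(pq).$$
Then
$$P+D=\mu^0(pq)+\mu^1(p(1-q))\ge\underline p_t(1+g),$$
$$P-D=\mu^0(p(1-q))+\mu^1(pq)\le\overline p_t(1-g).$$
Since $D\le H_{t+1}P$, and $H_{t+1}<1$ by induction,
$$\frac{1+g}{1-g}\le\frac{\overline p_t}{\underline p_t}\cdot\frac{1+H_{t+1}}{1-H_{t+1}}.$$
Now let $g$ solve this with equality. Let $\mu^0$ put mass $(1+g)/2$ on $(\underline p_t,1)$ and the rest on $(\overline p_t,0)$. Let $\mu^1$ be its image under $q\mapsto1-q$. This pair has $D=H_{t+1}P$, so it is feasible and $H_t=g$. Multiplying over the stages gives the formula.

*Example 2.* Every signed measure of total mass zero is a multiple of a difference of two probability laws. Hence $H_0=0$ exactly when every signed measure on $[1/4,3/4]$ that annihilates $1$, $p$ and $p\psi(p)$ also annihilates $\psi$. This holds if and only if $\psi$ lies in the span of those three functions.

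*Example 3.* Fix a static $\delta$-twin. For given $b$ and $a$, consider the states at which both $p(a)$ and $q(a)$ oscillate by more than $\gamma+2\delta$ on the support of $\mu_x^b$. By Definition 2(i), there are at most $m(\gamma)$ of them. They are confounded, so their total mass over all $b$ and $a$ is at most $2k\,m(\gamma)\delta$.

At any other state, the covariance of $p(a)$ and $q(a)$ is at most $\gamma+2\delta$ in absolute value, and $\bar p^b\ge c/2$. Thus
$$\Big|\frac{\bar r^b}{\bar p^b}-\mu_x^b(q(a))\Big|\le\frac{2(\gamma+2\delta)}c,\qquad\Big|\frac{\bar r^0}{\bar p^0}-\frac{\bar r^1}{\bar p^1}\Big|\le\frac{4\delta}c.$$
The gap is therefore at most $2k\,m(\gamma)\delta+(4\gamma+12\delta)/c$. ∎

## References

Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. In *Foundations of Computer Science*.

Bruns-Smith, D. (2021). Model-free and model-based policy evaluation when causality is uncertain. In *International Conference on Machine Learning*.

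Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A., and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. *arXiv:2506.04194*.

Charikar, M. and Pabbaraju, C. (2023). A characterization of list learnability. In *Symposium on Theory of Computing*.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667.

Du, Q., Biau, G., Petit, F., and Porcher, R. State-action balancing in multi-stage causal inference. Manuscript.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. *arXiv:2606.06368*.

Hanneke, S. (2012). Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13:1469–1587.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning*.

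Hu, L. and Peale, C. (2023). Comparative learning: A sample complexity theory for two hypothesis classes. In *Innovations in Theoretical Computer Science*. *arXiv:2211.09101*.

Kallus, N. and Zhou, A. (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. In *Advances in Neural Information Processing Systems*.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31:140–150.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. *arXiv:2605.06474*.

Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J., and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. *arXiv:1705.02459*.

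Mou, W., Wainwright, M. J., and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. *arXiv:2209.13075*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. *arXiv:2607.05375*.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. *arXiv:2405.00118*.
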